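# Second-Order Size of Conditional Pearson Tests Based on Moving Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the size of the Pearson test of Delgado and Vainora for conditional distribution models, whose cells move with the parameter. The parameter can be chosen by one scoring step, by several steps, or by minimizing the statistic. These choices share a chi-squared limit, but their size errors differ in order and in sign. We consider smooth, locally identified models in which every cell boundary moves, with fixed numbers of cells and parameters and a covariate partition that does not use the responses. When scoring starts from a regular maximum likelihood estimator and size is smoothly averaged over critical values, one step over-rejects by an explicit term of order $n^{-1/2}$. Any fixed number of additional steps removes this term. Under global identification, the minimized statistic under-rejects at each critical value by an explicit term of order $n^{-1/3}$. No stopping rule for the scoring iteration produces an error that large.

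## 1 Introduction

We ask how the size of the specification test of Delgado and Vainora (2022) depends on the way its parameter is chosen. Their test cross-classifies the Rosenblatt transform $F_\theta(Y\mid X)$ and the covariates in an $L\times J$ table. The expected counts do not depend on $\theta$. It is the cells that move, so the Pearson statistic $T(\theta)$ is a step function of the parameter.

Their theory evaluates $T$ after one scoring step. In their simulations they iterate the step, and they report that this makes the size markedly more accurate. Why should iteration help, when all the iterates lead to the same limit? Would it be better still to minimize $T$, as in the classical minimum chi-squared method?

We answer both questions under the conditions of Section 2. Let $d=J(L-1)-p$, where $p$ is the number of parameters.

- After one step from the maximum likelihood estimator (MLE), the statistic behaves like $\chi^2_d+\kappa_n n^{-1/2}$, where $\kappa_n>0$ reflects the information lost by grouping. After any fixed number $m\ge2$ of steps, there is no term of order $n^{-1/2}$. Both statements concern size smoothly averaged over critical values.
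- Under global identification, minimization lowers the quantile $x$ of the null distribution by $\mu_n x^{2/3}n^{-1/3}$ to leading order. The constant $\mu_n>0$ is the expected maximum of a Gaussian field with quadratic drift.

Thus iteration repairs the one-step test, while exact minimization is the least accurate of the three implementations.

Chi-squared tests with parameter-dependent or random cells go back at least to Watson (1957) and Moore (1971); see also Pollard (1979) and Andrews (1988). Pakes and Pollard (1989) treat minimum distance estimation with discontinuous moments. These results are of first order. Finer approximations are available for fixed cells (Yarnold, 1972; Assylbekov, 2010). For smooth criteria, Newton iterates and the exact optimizer agree to high order (Robinson, 1988; Andrews, 2002). Our results show that this agreement fails for moving cells.

Closer to our work is the literature on estimators with discontinuous scores. The relative error $n^{-1/4}$ in their linear approximation is due to Bahadur (1966) and Kiefer (1967), and Jurečková and Malý (1995) study iterated estimators of this type. Franguridi, Gafarov and Wüthrich (2021) obtain stochastic expansions and bias formulas for just-identified quantile models. They also observe that Newton steps need not reach the exact minimizer. Cube-root asymptotics (Kim and Pollard, 1990) govern nonsmooth GMM estimators under *misspecification* (Hong and Li, 2024; Kang, Lee and Song, 2025). The mechanism in Section 4 is related, but here the model is correct and sampling error plays the role of the misspecification. We are not aware of earlier second-order size expansions for moving-cell tests.

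Section 2 introduces the statistic and the assumptions. Section 3 studies scoring, Section 4 studies minimization, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Moving-Cell Statistic

All probabilities are conditional on the covariates $X_1,\dots,X_n$ and on their partition into $J$ cells. The responses are independent. Under the null hypothesis, which is maintained throughout, $Y_i$ has distribution function $F_{\theta_0}(\cdot\mid X_i)$, with $\theta_0\in\Theta\subset\mathbb R^p$. Hence the variables $U_i=F_{\theta_0}(Y_i\mid X_i)$ are independent and uniform on $[0,1]$.

Fix cutpoints $0=\vartheta_0<\dots<\vartheta_L=1$, and let $v_\ell=\vartheta_\ell-\vartheta_{\ell-1}$. Let $n_j$ be the number of observations in covariate cell $j$, and let $O_{\ell j}(\theta)$ count those among them with $F_\theta(Y_i\mid X_i)\in(\vartheta_{\ell-1},\vartheta_\ell]$. Define
$$
Z_{\ell j}(\theta)=\frac{O_{\ell j}(\theta)-n_jv_\ell}{\sqrt{n_jv_\ell}},\qquad T(\theta)=|Z(\theta)|^2 .
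$$
The vector $Z(\theta)$ lies in the range of $\Omega=(I_L-\sqrt v\sqrt v\,')\otimes I_J$. This projection has rank $J(L-1)$ and is the covariance matrix of $Z(\theta_0)$.

Index the cell boundaries by $\alpha=(i,\ell)$, $1\le\ell<L$, and write $U_\alpha=U_i$ and $\vartheta_\alpha=\vartheta_\ell$. Let
$$
B_\alpha(\theta,\eta)=F_\eta\{F_\theta^{-1}(\vartheta_\ell\mid X_i)\mid X_i\},\qquad b_\alpha(\theta)=B_\alpha(\theta,\theta_0),\qquad a_\alpha=\nabla b_\alpha(\theta_0).
$$
Thus $b_\alpha(\theta)$ is the position of the boundary on the scale of $U_i$, and $a_\alpha$ is its velocity. If $X_i$ is in cell $j$, put
$$
c_\alpha=\sqrt{n/n_j}\,\big(v_\ell^{-1/2}\mathbf e_{\ell j}-v_{\ell+1}^{-1/2}\mathbf e_{\ell+1,j}\big),
$$
where the $\mathbf e_{\ell j}$ are the coordinate vectors of $\mathbb R^{LJ}$. Then
$$
Z(\theta)=n^{-1/2}\sum_\alpha c_\alpha\big[1\{U_\alpha\le b_\alpha(\theta)\}-\vartheta_\alpha\big]. \tag{1}
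$$

The standardized derivative matrix is $A(\theta)=n^{-1}\sum_\alpha c_\alpha\nabla_\eta B_\alpha(\theta,\theta)'$. Since $B_\alpha(\theta,\theta)=\vartheta_\alpha$,
$$
A:=A(\theta_0)=-n^{-1}\sum_\alpha c_\alpha a_\alpha'.
$$
Let $K(\theta)=\{A(\theta)'A(\theta)\}^{-1}A(\theta)'$, $K=K(\theta_0)$, $\Pi=AK$ and $H=\Omega-\Pi$. The matrices $\Pi$ and $H$ are orthogonal projections of ranks $p$ and $d$.

Starting from an estimator $\widehat\theta_0\in\Theta$, the scoring iteration of Delgado and Vainora is
$$
\widehat\theta_{m+1}=\widehat\theta_m+n^{-1/2}K(\widehat\theta_m)Z(\widehat\theta_m).
$$
If a step is undefined or leaves $\Theta$, the previous value is kept. We compare
$$
T_m=T(\widehat\theta_m)\qquad\text{and}\qquad T_{\min}=\min_{\theta\in\Theta}T(\theta).
$$
The statistic $T_1$ is their feasible Pearson statistic.

We write $X\prec r$, or $X=O_\prec(r)$, if $\Pr(|X|>n^\epsilon r)\le n^{-D}$ for all $\epsilon,D>0$ and all large $n$. Such statements are uniform in any indices involved. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $g_d$ is the $\chi^2_d$ density.

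**A1:**

(i) $L$, $J$ and $p$ are fixed, $d\ge1$, and $\min_jn_j\ge cn$. The partition depends only on the covariates and on randomization independent of the responses.

(ii) $\Theta$ is compact and convex, with $\theta_0$ in its interior. Each $F_\theta(\cdot\mid x)$ is continuous and strictly increasing on a supporting interval that does not depend on $\theta$.

(iii) The functions $B_\alpha$ have uniformly bounded derivatives up to order three on $\Theta^2$.

(iv) $\min_\alpha|a_\alpha|\ge c$ and $A'A\ge cI_p$.

**A2:** The starting value $\widehat\theta_0$ is the conditional MLE, and the following conditions hold.

(i) There are centered vectors $\xi_i(U_i)$ of fixed dimension, uniformly Lipschitz near $\vartheta_1,\dots,\vartheta_{L-1}$, with $E\exp\{c|\xi_i(U_i)|\}\le C$. Their first $p$ coordinates form the score $\psi_i$, which satisfies $E[1\{U_i\le\vartheta_\ell\}\psi_i]=-a_{(i,\ell)}$.

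(ii) With $\mathbb I=n^{-1}\sum_i\operatorname{Var}\psi_i$, we have $\mathbb I-A'A\ge cI_p$.

(iii) For polynomials $q_n$ of degree at most two with bounded coefficients,
$$
\sqrt n(\widehat\theta_0-\theta_0)=\mathbb I^{-1}n^{-1/2}\sum_i\psi_i+n^{-1/2}q_n\Big(n^{-1/2}\sum_i\xi_i\Big)+O_\prec(n^{-1}).
$$

**A3:** $|EZ(\theta)|\ge c\sqrt n\,|\theta-\theta_0|$ for all $\theta\in\Theta$.

Assumption A1(i) allows the Gessaman and random tree partitions used by Delgado and Vainora, and the partition need not converge. Assumption A1(iv) says that every boundary moves and that the table identifies $\theta_0$ locally.

Assumption A2 is the usual second-order expansion of a regular MLE. The identity in A2(i) follows by differentiating under the integral sign. Condition A2(ii) says that grouping loses information, and it also underlies the Wald test of Delgado and Vainora. Assumption A3 is global identification, and is used only for $T_{\min}$.

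**Remark 1.** Consider the normal linear model with an intercept and bounded covariates, with $\Theta$ as in A1(ii) and the variance bounded away from zero. Then A1(iii) and the first part of A1(iv) hold, and the expansion in A2(iii) is exact for the unrestricted MLE. Given the rank condition in A1(iv), A2(ii) also holds, because the score varies within every cell.

## 3 The Scoring Statistics

Define
$$
\kappa_n=\sqrt{\frac2\pi}\;\frac1n\sum_\alpha|\Pi c_\alpha|^2\Big(a_\alpha'\big[(A'A)^{-1}-\mathbb I^{-1}\big]a_\alpha\Big)^{1/2}.
$$

**Theorem 1.** *Suppose that A1 and A2 hold, and fix $m\ge1$. There is $c>0$ such that, for every smooth function $\omega$ with compact support in $(0,\infty)$,*
$$
\int\omega(x)\big[\Pr(T_m>x)-\Pr(\chi^2_d>x)\big]dx
=1\{m=1\}\frac{\kappa_n}{\sqrt n}\int\omega(x)g_d(x)\,dx+O(n^{-1/2-c}).
$$
*The constants $\kappa_n$ are bounded away from zero and infinity.*

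Taking $\omega\ge0$ shows that the one-step test over-rejects by at least a constant times $n^{-1/2}$ at some critical value. The leading term is a shift of the distribution. It disappears either by taking a second step or by subtracting $\kappa_n/\sqrt n$ from $T_1$. The matrix in square brackets in $\kappa_n$ is the difference between the asymptotic covariance matrices of the grouped and ungrouped estimators. The distortion is therefore large when the partition retains little information about the parameter.

The source of the shift is as follows. The first step moves the boundaries by order $n^{-1/2}$, so about $\sqrt n$ observations change cells. The step is designed to make $\Pi Z$ zero, but the randomness of these crossings leaves $\Pi Z$ with a variance of order $n^{-1/2}$. The second step is much shorter and leaves a variance of order $n^{-3/4}$.

The crossings also perturb $HZ$, and they change $T_m$ by order $n^{-1/4}$ for every $m$. The main work in the proof is to show that this larger perturbation contributes nothing to the averaged size at order $n^{-1/2}$.

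**Remark 2.** We average over critical values because $T_m$ is discrete. Pointwise expansions for count statistics contain lattice terms, which can be of order $n^{-1/2}$ when $d=1$.

In practice the number of steps is determined by a stopping rule. The next result covers any such rule and involves no averaging.

**Theorem 2.** *Suppose that A1 holds and $\sqrt n(\widehat\theta_0-\theta_0)\prec1$. Let $\widehat m\ge1$ be any data-dependent integer. For every $\epsilon>0$, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
\Pr(T_{\widehat m}>x)=\Pr(\chi^2_d>x)+O(n^{-3/8+\epsilon}).
$$

## 4 The Minimized Statistic

Let $W_\alpha$ be independent two-sided standard Brownian motions, and define
$$
\mathbb G(t)=n^{-1/2}\sum_\alpha c_\alpha W_\alpha(a_\alpha't),\qquad
V(t)=\frac1n\sum_\alpha|a_\alpha't|\,c_\alpha c_\alpha',\qquad t\in\mathbb R^p .
$$
The field $\mathbb G$ has stationary increments, is self-similar with index $1/2$, and satisfies $\operatorname{Var}\{\mathbb G(t)-\mathbb G(s)\}=V(t-s)$. Let $e$ be uniform on the unit sphere of the range of $H$, independently of $\mathbb G$, and put
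$$
\mu_n=E\max_{s\in\mathbb R^p}\big\{2e'\mathbb G(s)-|As|^2\big\}.
$$

**Theorem 3.** *Suppose that A1 and A3 hold. There is $c>0$ such that, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$
\Pr(T_{\min}>x)=\Pr(\chi^2_d>x)-n^{-1/3}\mu_n\,x^{2/3}g_d(x)+O(n^{-1/3-c}).
$$
*The constants $\mu_n$ are bounded away from zero and infinity.*

The size error therefore has exact order $n^{-1/3}$. Replacing the critical value $x$ by $x-n^{-1/3}\mu_nx^{2/3}$ removes its leading term. By Theorem 2, scoring does not reproduce this behavior, however long it is run.

To see where the exponent comes from, displace the parameter by $u/\sqrt n$ from a scoring iterate. This adds $|Au|^2$ to the statistic. The observations that cross a boundary add noise of order $n^{-1/4}|u|^{1/2}$, multiplied by the residual vector $HZ$. The minimizer exploits this noise. The two terms balance at $|u|\asymp n^{-1/6}$, where both have order $n^{-1/3}$.

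**Example: a normal location model.** When $p=1$, Brownian scaling gives
$$
\mu_n=m_0\,(A'A)^{-1/3}\,E\{4e'V(1)e\}^{2/3},\qquad m_0=E\max_{s\in\mathbb R}\{W(s)-s^2\}\approx0.7907 ; \tag{2}
$$
see Janson, Louchard and Martin-Löf (2010) for the value of $m_0$. Take $Y_i\sim N(\theta,1)$, with $J=1$ and three equiprobable cells. Let $f_0\approx0.3636$ be the normal density at the cutpoints. Then $A'A=6f_0^2$, $e'V(1)e=9f_0$ and $|\Pi c_\alpha|^2=3/2$, so
$$
\kappa_n=3\sqrt{(2/\pi)(1/6-f_0^2)}\approx0.44,\qquad \mu_n=6m_0\approx4.74 .
$$
The size of the nominal 5% test based on $T_{\min}$ is $0.05-\beta n^{-1/3}+o(n^{-1/3})$, with $\beta\approx0.347$. The two leading terms give 3.4% at $n=10{,}000$. This figure is an evaluation of the expansion and has not been checked by simulation.

## 5 Concluding Remarks

When cells move with the parameter, the algorithm that chooses the parameter determines the accuracy of the chi-squared approximation. Under our assumptions, the one-step test is liberal, a second step removes its leading averaged error, and the minimized test is conservative at a slower rate. Two scoring steps are therefore a natural default.

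In linear location-scale models, $\kappa_n$ and $\mu_n$ do not depend on $\theta_0$, so both corrections can be computed from the design. We have not determined the exact order of the error for $m\ge2$. For a data-dependent number of steps we have only the bound in Theorem 2.

## Appendix

Write parameter values as $\theta_0+t/\sqrt n$, and regard $Z$, $b_\alpha$ and $K(\cdot)$ as functions of $t$. The scoring map becomes $\mathcal S(t)=t+K(t)Z(t)$. Put
$$
Z_0=Z(0),\qquad h=HZ_0,\qquad \bar t=KZ_0,\qquad R(t)=Z(t)-Z_0+At .
$$
Then $h,\bar t\prec1$, and
$$
HZ(t)=h+HR(t),\qquad \Pi Z(t)=A(\bar t-t)+\Pi R(t). \tag{3}
$$
By A1, $b_\alpha(t)=\vartheta_\alpha+n^{-1/2}a_\alpha't+O(|t|^2/n)$, and the function $t\mapsto ER(t)$ has gradient $O(|t|/\sqrt n)$.

Events whose probability is $O(n^{-D})$ for every $D$ are discarded without comment. The variables we integrate are bounded by a power of $n$ or have all moments, so a remainder $O_\prec(r)$ contributes $O(n^\epsilon r)$ to an expectation. An event is called *rare* if its probability is $O(n^{-c})$ for some $c>0$.

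We need two lemmas.

**Lemma 1.** *Under A1, $\sup_\Theta|Z-EZ|\prec1$. For any random $s,t\prec1$:*

*(a) $R(t)-R(s)\prec n^{-1/4}|t-s|^{1/2}+n^{-1/2}$;*

*(b) $\mathcal S(t)=\bar t+KR(t)+O_\prec(n^{-1/2})$;*

*(c) if $t-s\prec n^{-1/2}$, then $\mathcal S(t)-\mathcal S(s)=K\{R(t)-R(s)\}+O_\prec(n^{-1})$.*

*Proof.* For fixed $s,t$, the centered increment of $R$ is a sum of independent terms of size $O(n^{-1/2})$, with total variance $O(n^{-1/2}|t-s|)$. Apply Bernstein's inequality and a union bound over a grid of mesh $1/n$. At each grid point, the number of $\alpha$ with $U_\alpha$ within $Cn^{-3/2}$ of the boundary is $\prec1$, which controls the values between grid points. This proves (a), and the same argument proves the first claim.

Parts (b) and (c) follow from $KA=I_p$, $Z(t)\prec1$ and $K(t)-K(s)=O(|t-s|/\sqrt n)$. ∎

We use the following consequence of Zaitsev (1987) and Strassen's theorem; see Berthet and Mason (2006). *Let $S$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $\tau$. For each $\lambda>0$, $S$ can be coupled with a centered Gaussian vector with the same covariance matrix so that their distance exceeds $\lambda$ with probability at most $CN^3\exp\{-\lambda/(CN^3\tau)\}$, where $C$ is absolute.* For $N\le Cn$, taking $\lambda=N^3\tau(\log n)^2$ gives a distance $\prec N^3\tau$.

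For $n^{-2/5}\le w\le\min_\ell v_\ell/3$, define the half-windows
$$
S_\alpha^-=(\vartheta_\alpha-w,\vartheta_\alpha],\qquad S_\alpha^+=(\vartheta_\alpha,\vartheta_\alpha+w].
$$
Let $\mathcal F$ be the $\sigma$-field that reveals $U_i$ if it lies in no half-window, and otherwise reveals only its half-window. Given $\mathcal F$, the unrevealed $U_i$ are independent and uniform on their half-windows. The vector $Z_0$ is $\mathcal F$-measurable. Let $r(t)=E[R(t)\mid\mathcal F]$.

**Lemma 2.** *Suppose that A1 holds.*

*(a) For random $s,t\prec1$, $r(t)-r(s)\prec(nw)^{-1/2}|t-s|+n^{-1}$.*

*(b) Let $z_1,\dots,z_N\prec1$ be $\mathcal F$-measurable, with $N\le n$. On an extended probability space there are $\zeta\sim N(0,\Omega)$ and a copy of $\mathbb G$, independent of $(\mathcal F,\zeta)$, such that*
$$
Z_0-\zeta\prec n^{-1/2},\qquad \max_k|R(z_k)-n^{-1/4}\mathbb G(z_k)|\prec N^4(nw)^{-1/2}.
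$$

*Proof.* Put $\nu_\alpha^\pm=w^{-1}1\{U_\alpha\in S_\alpha^\pm\}$ and $x_\pm=\max(\pm x,0)$. Then
$$
r(t)=ER(t)+n^{-1/2}\sum_{\alpha}\sum_\pm\pm c_\alpha\{b_\alpha(t)-\vartheta_\alpha\}_\pm(\nu_\alpha^\pm-1).
$$
The weights $\nu_\alpha^\pm$ have mean one, and both their size and their variance are at most $1/w$. Bernstein's inequality on a grid of mesh $n^{-2}$ proves (a). In particular, $r(t)\prec(nw)^{-1/2}$.

Similarly,
$$
\sqrt n\operatorname{Cov}\{R(s),R(t)\mid\mathcal F\}
=\frac1n\sum_\alpha\sum_\pm c_\alpha c_\alpha'\min\{(a_\alpha's)_\pm,(a_\alpha't)_\pm\}\,\nu_\alpha^\pm+O_\prec(n^{-1/2}/w).
$$
Replacing the weights by one costs $O_\prec\{(nw)^{-1/2}\}$, uniformly in $s,t$, and gives the covariance of $\mathbb G$.

Given $\mathcal F$, apply Zaitsev's coupling to $\{R(z_k)-r(z_k)\}_{k\le N}$, with $\tau=C\sqrt{N/n}$. Then adjust the covariance of the Gaussian vector, using $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$. The two errors are $\prec N^{7/2}n^{-1/2}$ and $\prec N(nw)^{-1/2}$. Extend the resulting vector to a field whose conditional law given $\mathcal F$ is that of $\mathbb G$.

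Finally, generate $\zeta$ from $Z_0$ and independent randomization by the same coupling result. ∎

Put $\bar\tau=K\zeta$, which is independent of $H\zeta$. Since $V(t)=O(|t|)$, Gaussian chaining and concentration give
$$
\mathbb G(t)-\mathbb G(s)\prec|t-s|^{1/2}+n^{-1}\qquad(s,t\prec1). \tag{4}
$$
They also show that $\sup_s|\mathbb G(s)|/(1+|s|)$ has Gaussian tails, uniformly in $n$.

We shall use two elementary inequalities. For unit $e\in\mathbb R^p$ and $u\ne0$,
$$
e'KV(u)K'e\ge\frac{(e'u)^2}{C|u|},\qquad\text{and}\qquad \frac1n\sum_\alpha c_\alpha c_\alpha'\ge\frac{\Omega}{L}. \tag{5}
$$
The first is the Cauchy–Schwarz inequality applied to $e'u=-n^{-1}\sum_\alpha(e'Kc_\alpha)(a_\alpha'u)$. The second follows from (1) and $\operatorname{Var}Z_0=\Omega$.

**Proof of Theorem 1.**

Let $\varphi(y)=\int_0^y\omega$. The left-hand side in the theorem is $E\varphi(T_m)-E\varphi(\chi_d^2)$. Put $f(h)=\varphi'(|h|^2)h$, which is bounded, Lipschitz and odd. Take $w=n^{-2/5}$.

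*Step 1: A modified iteration.*

In the expansion A2(iii), drop the remainder and replace each $\xi_i$ by $E[\xi_i\mid\mathcal F]$. Round the result to the grid $n^{-1}\mathbb Z^p$, and call it $t_0$. The replacement changes $O_\prec(nw)$ summands by conditionally independent centered amounts of size $O(w)$. Hence
$$
t_0-\sqrt n(\widehat\theta_0-\theta_0)\prec w^{3/2}=n^{-3/5}.
$$
Let $t_{k+1}$ be $\mathcal S(t_k)$ rounded to the same grid.

By Lemma 1, the true and modified iterates differ by $O_\prec(n^{-1/2})$, and so do the corresponding statistics. Moreover, suppose that no $U_\alpha$ is within $n^{-11/10+\epsilon}$ of $b_\alpha(t_k)$ for any $k\le m$. Then, by induction, the two iterations stay within $O_\prec(n^{-3/5})$ of each other and produce the same tables.

Given $\mathcal F$ and the other observations, $t_k$ takes at most $L^k$ values as $U_i$ ranges over its half-window. The supposition therefore fails with probability $O(nw\cdot n^{-11/10+\epsilon}/w)=O(n^{-1/10+\epsilon})$. Thus the modification changes $E\varphi(T_m)$ by $O(n^{-3/5+2\epsilon})$. From now on, $T_m=|Z(t_m)|^2$.

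We record two properties. First, changing one observation changes $Z(t)$ by $O(n^{-1/2})$ for every $t$. By A2(iii) and Lemma 1(c),
$$
\text{resampling one }U_i\text{ changes }h,t_0,\dots,t_m\text{ by }O_\prec(n^{-1/2}). \tag{6}
$$

Second, $(Z_0,t_0)$ is within $O_\prec(n^{-1/2})$ of a sum of independent vectors, which may be truncated at $n^{-1/2}(\log n)^2$. The last step of Lemma 2 can therefore be applied to this pair. It gives a centered Gaussian pair $(\zeta,\tau_0)$, independent of $\mathbb G$, with $t_0-\tau_0\prec n^{-1/2}$. By A2(i), $\operatorname{Cov}(\zeta,\tau_0)=A\mathbb I^{-1}$. Hence $H\zeta$ is independent of $(\bar\tau,\tau_0,\mathbb G)$, and
$$
\operatorname{Var}(\bar\tau-\tau_0)=(A'A)^{-1}-\mathbb I^{-1}\ge cI_p. \tag{7}
$$
Lemma 2(b) and (4) give
$$
R(\bar t)=n^{-1/4}\mathbb G(\bar\tau)+O_\prec(n^{-3/10}),\qquad R(t_0)=n^{-1/4}\mathbb G(\tau_0)+O_\prec(n^{-3/10}). \tag{8}
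$$

*Step 2: Lengths and signs of the steps.*

For $k\ge0$, put $u_k=t_{k+1}-t_k$ and $\rho_k=n^{-1/2+2^{-k-1}}$. Also put $u_{-1}=t_1$ and $\rho_{-1}=1$. For $k\ge1$, Lemma 1 gives
$$
t_k-\bar t\prec n^{-1/4},\qquad u_k=K\{R(t_k)-R(t_{k-1})\}+O_\prec(n^{-1/2}). \tag{9}
$$
Since $\rho_k^2=n^{-1/2}\rho_{k-1}$, induction shows that $u_k\prec\rho_k$.

For $k\ge1$, call $\alpha$ *$k$-separated* if $|a_\alpha'u_j|\ge n^{-2^{-k-3}}\rho_j$ for $-1\le j<k$. For such $\alpha$ and $0\le j<k$,
$$
b_\alpha(t_k)-b_\alpha(t_j)=n^{-1/2}a_\alpha'u_j\{1+o(1)\},\qquad
b_\alpha(t_k)-\vartheta_\alpha=n^{-1/2}a_\alpha't_1\{1+o(1)\}. \tag{10}
$$

We use the following conditioning device. The boundaries at a finite list of grid points cut the half-windows into *pieces*. Suppose that each point in the list is determined by $\mathcal F$ and by the pieces containing the observations at the preceding stage. Let $\mathcal G$ reveal $\mathcal F$ and the final pieces. Given $\mathcal G$, the unrevealed $U_i$ are independent and uniform on their pieces.

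For $\mathcal G$-measurable grid points $s,t$, let $\Delta_\beta$ be the interval between $b_\beta(s)$ and $b_\beta(t)$, and let $\pi_\beta=\Pr(U_\beta\in\Delta_\beta\mid\mathcal G)$. If $\Delta_\beta$ lies in a piece $I$, then $\pi_\beta\le|\Delta_\beta|/|I|$. When the list and $s,t$ are nonrandom, $\pi_\beta$ depends only on $U_\beta$ and has mean $|\Delta_\beta|$, so Bernstein's inequality applies to weighted sums of $\pi_\beta-|\Delta_\beta|$. The resulting $\prec$ bounds extend to random lists by a union bound, because there are only polynomially many lists.

**Lemma 3.** *Fix $k\ge-1$ and $\delta>0$. Uniformly over unit vectors $e\in\mathbb R^p$, the event $|e'u_k|\le n^{-\delta}\rho_k$ is rare, and $E[f(h)1\{e'u_k\le0\}]=O(n^{-c})$.*

*Proof.* We may take $\delta$ small. By (8) and (9), up to errors $O_\prec(n^{-1/20})$, the vectors $u_{-1}$, $u_0$ and $u_1/\rho_1$ equal
$$
\bar\tau,\qquad \bar\tau-\tau_0,\qquad K\{\mathbb G(\bar\tau)-\mathbb G(\tau_0)\}.
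$$
The first two are nondegenerate Gaussian vectors. Given $(\bar\tau,\tau_0)$, the third is Gaussian, with variance in direction $e$ bounded below by (5) with $u=\bar\tau-\tau_0$. This proves the first claim for $k\le1$. The second follows because all three vectors are independent of $H\zeta$ and $Ef(H\zeta)=0$.

Let $k\ge2$ and proceed by induction. Use the list $t_0,\dots,t_{k-1}$, with $s=t_{k-1}$ and $t=t_k$. Given $\mathcal G$, the variable $X=e'K\{R(t_k)-R(t_{k-1})\}$ is a constant plus a sum of independent terms of size $O(n^{-1/2})$. Denote its conditional mean and variance by $\mathsf m$ and $\mathsf v$.

By the induction hypothesis, A1(iv) and Markov's inequality, there is $c_1\in(0,2^{-k-1}]$ such that, outside a rare event, at most $n^{1-c_1}$ indices fail to be $(k-1)$-separated. For all indices, $|\Delta_\beta|\prec n^{-1/2}\rho_{k-1}=\rho_k^2$. For the separated ones, (10) gives $\pi_\beta\le n^{-2^{-k-1}}$. Outside the rare event, Bernstein's inequality therefore yields
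$$
\mathsf m\prec n^{-c_1/2}\rho_k+n^{-1/2}.
$$
It also yields, with sums over the separated indices,
$$
\mathsf v\ge\frac1{2n}\sum(e'Kc_\beta)^2\pi_\beta
\ge\frac1{4n}\sum(e'Kc_\beta)^2|\Delta_\beta|-O_\prec(n^{-1})
\ge\frac{e'KV(u_{k-1})K'e}{4\sqrt n}-O_\prec(n^{-c_1}\rho_k^2).
$$

Choose $\delta'>0$ much smaller than $c_1$ and $\delta$. Outside another rare event, $|e'u_{k-1}|\ge n^{-\delta'}\rho_{k-1}$, and (5) then gives $\mathsf v\ge n^{-3\delta'}\rho_k^2$. By the Berry–Esseen theorem, the conditional law of $X/\sqrt{\mathsf v}$ is within $O(n^{-c})$ of the standard normal law in Kolmogorov distance.

Since $e'u_k=X+O_\prec(n^{-1/2})$, the first claim follows. Moreover, $\Pr(e'u_k\le0\mid\mathcal G)=1/2+O(n^{-c})$ outside a rare event. The second claim follows because $h$ is $\mathcal G$-measurable and $Ef(h)=O(n^{-1/2+\epsilon})$. ∎

*Step 3: Replacement of $t_m$ by $\bar t$ in the linear term.*

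We show that
$$
E\big[f(h)'\{R(t_m)-R(\bar t)\}\big]=O(n^{-1/2-c}). \tag{11}
$$
By Lemma 2(a) and (9), $r(t_m)-r(\bar t)\prec n^{-11/20}$. Also $E[(R-r)(\bar t)\mid\mathcal F]=0$. It remains to treat $(R-r)(t_m)$.

We use a resampling identity of the Stein–Chen type. Let $\mathcal W$ be the set of $\alpha$ for which $U_\alpha$ lies in one of its two half-windows, and denote that half-window by $S_\alpha$. For $u\in S_\alpha$, let $t_k^u$ be the iterates when $U_\alpha$ is replaced by $u$. Note that $t_0^u=t_0$. Integrating out $U_\alpha$ gives
$$
\sqrt n\,E[(R-r)(t_m)\mid\mathcal F]=\frac1{nw}\sum_{\alpha\in\mathcal W}c_\alpha E[\Lambda_\alpha\mid\mathcal F], \tag{12}
$$
where
$$
\Lambda_\alpha=n\int_{S_\alpha}\big[1\{u\le b_\alpha(t_m^u)\}-1\{u\le b_\alpha(t_m)\}\big]du .
$$
By Lemma 1(c), $\sup_u|t_k^u-t_k|\prec n^{-1/2}$. Hence only values of $u$ within $O_\prec(n^{-1})$ of $b_\alpha(t_m)$ contribute, and $\Lambda_\alpha\prec1$.

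Fix $\alpha$. Put $\sigma_k=1\{a_\alpha'u_k\le0\}$ and $\iota=1\{U_\alpha\le\vartheta_\alpha\}$. Let $\chi$ indicate that $S_\alpha$ lies on the side of $\vartheta_\alpha$ given by the sign of $a_\alpha't_1$. Define $t_0^*=t_0$, and let $t_{k+1}^*$ be the rounded value of
$$
\mathcal S(t_k^*)+n^{-1/2}K(t_k^*)c_\alpha(\sigma_k-\iota).
$$
Again, $t_k^*-t_k\prec n^{-1/2}$.

Suppose that $\alpha$ is $m$-separated and $|U_\alpha-\vartheta_\alpha|>n^{-9/20}$. By (6) and Lemma 3, this fails only rarely, also conditionally on $U_\alpha\in S_\alpha^+$ or on $U_\alpha\in S_\alpha^-$. For every contributing $u$ and every $k<m$, (10) gives
$$
1\{u\le b_\alpha(t_k^u)\}=\sigma_k,\qquad 1\{U_\alpha\le b_\alpha(t_k^u)\}=\iota .
$$
Consequently $t_k^u=t_k^*$ for $k\le m$, and $\Lambda_\alpha=\chi\,n\{b_\alpha(t_m^*)-b_\alpha(t_m)\}$. By Lemma 1(c),
$$
\Lambda_\alpha=\chi\,a_\alpha'K\Big[c_\alpha(\sigma_{m-1}-\iota)+\sqrt n\{R(t^*_{m-1})-R(t_{m-1})\}\Big]+O_\prec(n^{-1/2}). \tag{13}
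$$
Both sides are $\prec1$ without the supposition. We may therefore multiply (12) by $f(h)'$, take expectations and substitute (13), at a cost $O(n^{-c})$.

Consider the first term in (13). Each event $U_\alpha\in S_\alpha^\pm$ has probability $w$. By (6) and Lemma 3, conditioning on it changes the relevant expectations of functions of $h$ and the signs by $O(n^{-c})$. Summing over the two sides, the contribution is
$$
\frac1n\sum_\alpha(a_\alpha'Kc_\alpha)\,c_\alpha'E\Big[f(h)\big(1\{a_\alpha'u_{m-1}\le0\}-1\{a_\alpha'u_{-1}\le0\}\big)\Big]+O(n^{-c}).
$$
This is $O(n^{-c})$ by Lemma 3.

The second term in (13) vanishes when $m=1$. For $m\ge2$, use the conditioning device with the list $t_k,t_k^*$, $k\le m-2$, and with $s=t_{m-1}$ and $t=t_{m-1}^*$. The variables $h$, $\chi$, $s$ and $t$ are $\mathcal G$-measurable, as is the set of $(m-1)$-separated indices. We have $|\Delta_\beta|\prec n^{-1}$ and
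$$
\sqrt n\{R(t)-R(s)\}=\sum_\beta\pm c_\beta\big[1\{U_\beta\in\Delta_\beta\}-|\Delta_\beta|\big]+O_\prec(n^{-1/2}),
$$
where the sign is that of $b_\beta(t)-b_\beta(s)$.

For $(m-1)$-separated $\beta$, (10) gives $\pi_\beta\prec n^{-2^{-m}}$. By Bernstein's inequality, the conditional mean of their total contribution is $\prec n^{-2^{-m-1}}$.

The remaining indices contribute at most $C(N_1+n^{\epsilon-1}N_2)$. Here $N_2$ is their number, and $N_1$ is the number of them with $|U_\beta-b_\beta(t_{m-1})|\le n^{-1+\epsilon}$. Neither count depends on $\alpha$. Lemma 3 gives $EN_2=O(n^{1-c})$.

To bound $EN_1$, resample $U_\beta$ and use (6). If $\beta$ is counted in $N_1$, then $U_\beta$ lies within $2n^{-1+\epsilon}$ of the corresponding boundary of the resampled iteration. In that iteration, $\beta$ also fails the separation inequalities with their right-hand sides doubled. The resampled iteration is independent of $U_\beta$, so Lemma 3 gives $EN_1=O(n^{\epsilon-c})$, with $c$ not depending on $\epsilon$.

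Since $|\mathcal W|\prec nw$, the second term in (13) also contributes $O(n^{-c})$. This proves (11).

*Step 4: The linear term at $\bar t$.*

Given $Z_0$, the observations in covariate cell $j$ are exchangeable. Each has conditional density $1+Z_{0,\ell j}/\sqrt{n_jv_\ell}$ on the $\ell$th interval. Write the densities to the left and right of $\vartheta_\alpha$ as $1+n^{-1/2}y_\alpha^-$ and $1+n^{-1/2}y_\alpha^+$. Then $y_\alpha^--y_\alpha^+=c_\alpha'Z_0$, and
$$
(a_\alpha't)_+y_\alpha^+-(a_\alpha't)_-y_\alpha^-=\tfrac12a_\alpha't\,(y_\alpha^++y_\alpha^-)-\tfrac12|a_\alpha't|\,c_\alpha'Z_0 .
$$
Expanding $b_\alpha$ to second order, we obtain
$$
E[R(\bar t)\mid Z_0]=n^{-1/2}\big\{Q(Z_0)-\tfrac12V(\bar t)Z_0\big\}+O_\prec(n^{-1}),
$$
where each coordinate of $Q$ is a quadratic form with bounded coefficients.

Now replace $Z_0$ by $\zeta$, and write $\bar h=H\zeta$. The term in $Q$ has mean zero because $f$ is odd. Also $\zeta=\bar h+A\bar\tau$, and $\bar h$ is independent of $\bar\tau$. Together with (11), this gives
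$$
2E[f(h)'R(t_m)]=-n^{-1/2}E\big[\varphi'(|\bar h|^2)\,\bar h'V(\bar\tau)\bar h\big]+O(n^{-1/2-c}). \tag{14}
$$

*Step 5: The expansion.*

By (3) and Lemma 1(b),
$$
T_m=|h+HR(t_m)|^2+\big|\Pi\{R(t_m)-R(t_{m-1})\}+O_\prec(n^{-1/2})\big|^2 .
$$
For $k\ge1$, $R(t_k)-R(\bar t)\prec n^{-3/8}$. The last square is therefore $\prec n^{-3/4}$ when $m\ge2$. Taylor's theorem, with the derivatives of $\varphi$ evaluated at $|h|^2$, gives
$$
\begin{aligned}
\varphi(T_m)={}&\varphi(|h|^2)+2f(h)'R(t_m)+\varphi'|HR(\bar t)|^2+2\varphi''\{h'R(\bar t)\}^2\\
&+1\{m=1\}\,\varphi'\,|\Pi\{R(\bar t)-R(t_0)\}|^2+O_\prec(n^{-5/8}).
\end{aligned}
$$

By (8) and (14), the second, third and fourth terms have total expectation
$$
n^{-1/2}E\big[-\varphi'\,\bar h'V(\bar\tau)\bar h+\varphi'\operatorname{tr}\{HV(\bar\tau)\}+2\varphi''\,\bar h'V(\bar\tau)\bar h\big]+O(n^{-1/2-c}),
$$
with the derivatives now evaluated at $|\bar h|^2$. The expectation in this display is zero, by Gaussian integration by parts in $\bar h\sim N(0,H)$ given $\bar\tau$.

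By (7) and (8), when $m=1$ the fifth term has expectation
$$
n^{-1/2}E\varphi'(\chi^2_d)\;E\operatorname{tr}\{\Pi V(\bar\tau-\tau_0)\}+O(n^{-1/2-c})
=n^{-1/2}\kappa_n\int\omega g_d+O(n^{-1/2-c}).
$$

It remains to consider the first term. The function $z\mapsto\varphi(|Hz|^2)$ is even and has bounded derivatives of all orders. Replace the summands of $Z_0$ one at a time by Gaussian vectors with the same covariance. The fourth-order terms total $O(n^{-1})$. Each third-order term is $O(n^{-3/2})$ times the expectation of a third derivative at a hybrid sum. By the same replacement argument, that expectation is within $O(n^{-1/2})$ of its Gaussian value, which is zero by symmetry. Hence $E\varphi(|h|^2)=E\varphi(\chi^2_d)+O(n^{-1})$, and the expansion is proved.

The upper bound on $\kappa_n$ is immediate. The lower bound follows from A1(iv), (7) and the inequality $n^{-1}\sum_\alpha|\Pi c_\alpha|^2\ge p/L$ implied by (5). ∎

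**Proof of Theorem 2.**

By Lemma 1, for each small $\epsilon>0$ the map $\mathcal S$ sends the ball of radius $n^\epsilon$ into itself, except on an event that we discard. All the iterates are therefore $\prec1$ simultaneously. Lemma 1(b) shows that $\widehat t=\sqrt n(\widehat\theta_{\widehat m}-\theta_0)$ satisfies $\widehat t-\bar t\prec n^{-1/4}$. By (3) and Lemma 1(a),
$$
T_{\widehat m}=|h+HR(\bar t)|^2+O_\prec(n^{-3/8}).
$$
Apply Lemma 2(b) with $w$ constant and $z_1=\bar t$. Together with (4), it gives $h+HR(\bar t)=y+O_\prec(n^{-1/2})$, where
$$
y=H\zeta+n^{-1/4}H\mathbb G(\bar\tau). \tag{15}
$$
Given $(\bar\tau,\mathbb G)$, the density of $y$ relative to $N(0,H)$ is
$$
\exp\big\{n^{-1/4}y'\mathbb G(\bar\tau)-\tfrac12n^{-1/2}|H\mathbb G(\bar\tau)|^2\big\}. \tag{16}
$$
The linear term in its expansion integrates to zero over a centered ball. Hence
$$
\Pr(|y|^2\le x)=\Pr(\chi^2_d\le x)+O(n^{-1/2}). \tag{17}
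$$
The result follows because $g_d$ is bounded on compact subsets of $(0,\infty)$. ∎

**Proof of Theorem 3.**

*Step 1: Localization.*

Since $T_{\min}\le|Z_0|^2\prec1$, Lemma 1 and A3 show that a minimizer has the form $\bar t+\widehat u$ with $\widehat u\prec1$. Put $y_n=h+HR(\bar t)$. For $u\prec1$, (3) and Lemma 1(a) give
$$
|Z(\bar t+u)|^2=|y_n|^2+2y_n'\{R(\bar t+u)-R(\bar t)\}+|Au|^2+O_\prec(n^{-1/2}+n^{-1/4}|u|). \tag{18}
$$
Comparing $\widehat u$ with $u=0$, we obtain
$$
|\widehat u|^2\prec n^{-1/4}|\widehat u|^{1/2}+n^{-1/4}|\widehat u|+n^{-1/2},
$$
and hence $\widehat u\prec n^{-1/6}$.

*Step 2: Gaussian approximation.*

Let $\gamma=1/(60p)$, and let $\mathcal N$ be the grid $n^{-\gamma}\mathbb Z^p$ within the ball of radius $n^\gamma$. It has $O(n^{1/30})$ points. Put
$$
G_n(s)=n^{1/3}\{R(\bar t+n^{-1/6}s)-R(\bar t)\}.
$$
By Lemma 1(a), moving $s$ to the nearest point of $\mathcal N$ changes $G_n(s)$ by $O_\prec(n^{-\gamma/2})$. Step 1 and (18) therefore give
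$$
T_{\min}=|y_n|^2-n^{-1/3}\max_{s\in\mathcal N}\{-2y_n'G_n(s)-|As|^2\}+O_\prec(n^{-1/3-\gamma/2}).
$$

Apply Lemma 2(b), with $w$ constant, at the points $\bar t+n^{-1/6}s$, $s\in\mathcal N$. The coupling error is $\prec n^{-11/30}$. By (4), $y_n-y\prec n^{-11/30}$, with $y$ as in (15). Also $G_n(s)-G(s)\prec n^{-1/30}$ on $\mathcal N$, where
$$
G(s)=n^{1/12}\{\mathbb G(\bar\tau+n^{-1/6}s)-\mathbb G(\bar\tau)\}.
$$
The field $G$ has the same law as $\mathbb G$. The pair $(G,\mathbb G(\bar\tau))$ is independent of $H\zeta$.

Define $M(z)=\max_{s\in\mathbb R^p}\{-2z'G(s)-|As|^2\}\ge0$. By the growth bound after (4), for $z\prec1$ the maximum is attained at a point $s\prec1$, and both $M$ and its local Lipschitz constant are $\prec1$. Using (4) to remove the grid, we obtain
$$
T_{\min}=|y|^2-n^{-1/3}M(y)+O_\prec(n^{-1/3-\gamma/2}). \tag{19}
$$

*Step 3: The distribution function.*

We have
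$$
\Pr\{|y|^2-n^{-1/3}M(y)\le x\}=\Pr(|y|^2\le x)+\Pr\{x<|y|^2\le x+n^{-1/3}M(y)\}.
$$
The first probability on the right is given by (17). For the second, condition on $(\bar\tau,\mathbb G)$. On the event in question, $|y|^2-x\prec n^{-1/3}$. Hence $M(y)=M(\sqrt x\,y/|y|)+O_\prec(n^{-1/3})$, and the density ratio (16) is $1+O_\prec(n^{-1/4})$.

Under $N(0,H)$, the squared norm has density $g_d$ and is independent of the direction $e$, which is uniform. The second probability is therefore
$$
n^{-1/3}g_d(x)\,EM(\sqrt x\,e)+O(n^{-7/12+\epsilon}).
$$
Symmetry and self-similarity of $\mathbb G$ give $EM(\sqrt x\,e)=x^{2/3}\mu_n$. The resulting expansion is uniform on compact sets, and its main terms are Lipschitz in $x$. The remainder in (19) thus changes the probability by $O(n^{-1/3-\gamma/2+\epsilon})$. This proves the expansion in the theorem.

*Step 4: Bounds on $\mu_n$.*

The upper bound follows from $A'A\ge cI_p$ and the growth bound after (4). For the lower bound, fix a unit vector $e$ in the range of $H$. By (5) and A1(iv), $n^{-1}\sum_\alpha|a_\alpha|(e'c_\alpha)^2\ge c$. Hence some coordinate vector $z\in\mathbb R^p$ satisfies $e'V(z)e\ge c/p$.

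Along the line through $z$, the field $e'\mathbb G$ is a two-sided Brownian motion with variance parameter $e'V(z)e$. As in (2), the expected maximum over this line is $m_0|Az|^{-2/3}\{4e'V(z)e\}^{2/3}$, which is bounded away from zero. ∎
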